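\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amsfonts,mathrsfs}
\begin{document}

\title{A short proof of reachability lifting for tautological control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this paper we give a short proof of a reachability theorem of Xia. Let
$\mathfrak{H}$ be a finitely differentiable, Lipschitz or smooth tautological
control system on $N$, and let $\Phi:M\to N$ be a smooth proper submersion.
Suppose that the fiber over $y_0$ is nonempty and connected, and that piecewise
constant trajectories from $y_0$ reach all of $\Phi(M)$. We show that the system
of all local lifts and all local vertical fields has a trajectory-preserving
morphism to $\mathfrak{H}$, and that its piecewise constant trajectories reach all
of $M$ from each point of that fiber. The proof needs no existence, uniqueness or
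continuation theorem for differential equations, and no independence assumption on
the fields of $\mathfrak{H}$. With Peano's theorem added, it also covers the
smaller lifted system used by Xia.
\keywords{Tautological control system \and Morphism \and Reachability \and
Proper submersion}
\end{abstract}

\section{Introduction}
\label{sec:intro}
Maps between control systems allow properties of one system to be deduced from
those of another. In \cite{PLS}, \cite{TP}, such maps are used to pass to smaller
systems. In \cite{Grasse}, Grasse goes the other way and lifts trajectories and
reachability from the target of the map to its source. In \cite{Xia}, Xia studies
lifting for the tautological control systems of Lewis \cite{Lewis}, in which a
presheaf of vector fields takes the place of a family indexed by controls.

Let $\mathfrak{H}$ be such a system on $N$ and let $\Phi:M\to N$ be a smooth proper
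submersion. Two things are asked of a lifted system $\mathfrak{G}$ on $M$:

(i) a trajectory-preserving morphism $(\Phi,\Phi^\#)$ from $\mathfrak{G}$ to
$\mathfrak{H}$;

(ii) reachability of all of $M$ from each point of a given fiber $\Phi^{-1}(y_0)$.

The main result of \cite{Xia}, Theorem 3 there, supplies such a system in the
finitely differentiable, Lipschitz and smooth classes. It assumes that the fiber is
nonempty and connected, that piecewise constant trajectories from $y_0$ reach all
of $\Phi(M)$, and that $\mathfrak{H}$ is globally generated by pointwise
independent vector fields. Its proof fixes one lift of each generator and adds the
vertical fields. It then invokes \cite[Corollary 1]{Grasse} to make the lifted
integral curves global in time, and concludes by \cite[Proposition 5]{Xia}, whose
proof is left to an analogy with \cite[Theorem 5]{Grasse}. (We quote the results
of \cite{Grasse} as they are reported in \cite{Xia}.)

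Our proof differs from this one in two respects. First, we admit every local lift.
In a chart where $\Phi(y,z)=y$, a trajectory $\gamma$ of $\mathfrak{H}$ then lifts
to $t\mapsto(\gamma(t),z)$ with $z$ constant. There is no equation to solve, and
one convergent subsequence replaces both auxiliary results. Second, we obtain the
morphism from a single linear operator on all vector fields, so the assumption on
the generators can be dropped.

The ingredients are standard. Adding vertical fields is taken from \cite{Xia}.
Horizontal lifts go back to Ehresmann \cite{Ehr}, and \cite[Theorem 2]{Xia} already
uses them for real analytic vector bundles. Our presheaf is the analogue of the
pullback of a singular foliation \cite[Proposition 1.10]{AS}, and the argument by
an infimum of times is the familiar one for lifting paths. In \cite{McKay}, McKay
uses flows to prove a related fibration theorem for orbits of complete vector
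fields.

Section \ref{sec:prelim} recalls the definitions. In Section \ref{sec:main} we
establish (i) and then (ii), which completes the proof of Xia's theorem. We end by
showing that (ii) also holds for the particular system constructed in \cite{Xia}.

\section{Preliminaries}
\label{sec:prelim}
All manifolds are smooth, Hausdorff, second countable and without boundary. We fix
$\nu\in\{m,m+\mathrm{lip},\infty\}$, where $m\in\mathbb{Z}_{\geq0}$. The space
$\Gamma^\nu(T\mathcal{U})$ of $C^\nu$ vector fields on an open set $\mathcal{U}$
has its usual topology \cite{Lewis}. The seminorms are the suprema, over compact
subsets of charts, of the derivatives of order at most $m$ (of any order if
$\nu=\infty$), together with their local Lipschitz constants if
$\nu=m+\mathrm{lip}$.

\begin{definition}\cite{Lewis}
A $C^\nu$-tautological control system $\mathfrak{G}=(M,\mathscr{F})$ consists of a
manifold $M$ and sets $\mathscr{F}(\mathcal{U})\subseteq\Gamma^\nu(T\mathcal{U})$,
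one for each open $\mathcal{U}\subseteq M$, such that restriction maps
$\mathscr{F}(\mathcal{U})$ into $\mathscr{F}(\mathcal{U}')$ whenever
$\mathcal{U}'\subseteq\mathcal{U}$.
\end{definition}

\begin{definition}\cite{Lewis}
A morphism $(\Phi,\Phi^\#)$ from $\mathfrak{G}=(M,\mathscr{F})$ to
$\mathfrak{H}=(N,\mathscr{G})$ consists of a smooth map $\Phi:M\to N$ and maps
$\Phi^\#_{\mathcal{V}}:\mathscr{G}(\mathcal{V})\to
\mathscr{F}(\Phi^{-1}(\mathcal{V}))$, for $\mathcal{V}\subseteq N$ open, which
extend to continuous linear maps
\[
L_{\mathcal{V}}:\Gamma^\nu(T\mathcal{V})\to\Gamma^\nu(T\Phi^{-1}(\mathcal{V}))
\]
commuting with restriction. It is trajectory-preserving if, for every locally
integrable $t\mapsto Y_t\in\mathscr{G}(\mathcal{V})$, the map $\Phi$ sends integral
curves of $t\mapsto\Phi^\#_{\mathcal{V}}(Y_t)$ to integral curves of
$t\mapsto Y_t$.
\end{definition}

We call $X$ a \emph{lift} of $Y$ if $T\Phi\circ X=Y\circ\Phi$ on the domain of $X$,
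and we call $X$ \emph{vertical} if $T\Phi\circ X=0$. By the chain rule, a morphism
is trajectory-preserving if every $\Phi^\#_{\mathcal{V}}(Y)$ is a lift of $Y$.

\begin{definition}
A piecewise constant trajectory of $\mathfrak{G}$ is a continuous curve
$\xi:[a,b]\to M$ with a partition $a=a_0<\dots<a_k=b$ such that each
$\xi|[a_{i-1},a_i]$ is an integral curve of some
$X_i\in\mathscr{F}(\mathcal{U}_i)$. We allow $k=0$. The set of endpoints of such
curves starting at $x_0$ is denoted by
$\mathcal{R}^{\mathrm{pwc}}_{\mathfrak{G}}(x_0)$.
\end{definition}

This is the set written
$\mathcal{R}_{\mathfrak{G}}(x_0,\mathcal{G}_{\mathfrak{G},\mathrm{pwc}})$ in
\cite{Xia}. Indeed, a piecewise constant \'etal\'e open-loop system is given
locally by a piecewise constant curve in some $\mathscr{F}(\mathcal{U})$, so its
trajectories on compact intervals have the above form. Conversely, given $\xi$, the
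set
\[
\{(t,x)\in[a,b]\times M \mid x\in\mathcal{U}_i
\text{ whenever } t\in[a_{i-1},a_i]\}
\]
is open in $[a,b]\times M$ and contains the graph of $\xi$. Taking on this set the
germ of $X_i$ between the times $a_{i-1}$ and $a_i$ gives such an open-loop system,
with trajectory $\xi$.

Finally, let $\Phi:M\to N$ be a submersion. By the submersion theorem, each point
of $M$ has a neighbourhood that can be identified with $\mathcal{V}\times B$ so
that $\Phi(y,z)=y$, where $\mathcal{V}\subseteq N$ is a coordinate neighbourhood
and $B$ is an open Euclidean ball (possibly of dimension zero). We call this a
\emph{product chart}. In particular, $\Phi$ is an open map.

\section{Morphisms from the pullback system}
\label{sec:main}
\subsection{Existence of the lifted system}
Given $\mathfrak{H}=(N,\mathscr{G})$ and a submersion $\Phi:M\to N$, put
\begin{equation}\label{eq:pullback}
\mathscr{F}(\mathcal{U})=\{X\in\Gamma^\nu(T\mathcal{U})\mid
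X\text{ is a lift of some }Y\in\mathscr{G}(\Phi(\mathcal{U}))\cup\{0\}\}.
\end{equation}
These sets are stable under restriction because those of $\mathscr{G}$ are. We call
$\mathfrak{G}=(M,\mathscr{F})$ the \emph{pullback system}. Each piece of one of its
piecewise constant trajectories projects to a trajectory of $\mathfrak{H}$ or to a
point.

\begin{theorem}\label{thm:morphism}
Let $\nu\in\{m,m+\mathrm{lip},\infty\}$, let $\mathfrak{H}=(N,\mathscr{G})$ be a
$C^\nu$-tautological control system, and let $\Phi:M\to N$ be a smooth submersion.
Then the pullback system has a trajectory-preserving morphism $(\Phi,\Phi^\#)$ to
$\mathfrak{H}$.
\end{theorem}
\begin{proof}
Choose a smooth Riemannian metric on $M$. For $Y\in\Gamma^\nu(T\mathcal{V})$ and
$x\in\Phi^{-1}(\mathcal{V})$, let $(L_{\mathcal{V}}Y)(x)$ be the unique vector
orthogonal to $\ker T_x\Phi$ that projects to $Y(\Phi(x))$. The maps
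$L_{\mathcal{V}}$ are linear and commute with restriction. In a product chart,
\[
(L_{\mathcal{V}}Y)(y,z)=H(y,z)\,Y(y),
\]
where $H$ is a smooth matrix function independent of $Y$. By the product rule,
$L_{\mathcal{V}}Y$ is of class $C^\nu$, and each of its seminorms on a compact set
$K$ is bounded by a constant times a finite sum of seminorms of $Y$ on $\Phi(K)$.
Hence $L_{\mathcal{V}}$ is continuous. Since $L_{\mathcal{V}}Y$ is a lift of $Y$,
the map $\Phi^\#_{\mathcal{V}}=L_{\mathcal{V}}|\mathscr{G}(\mathcal{V})$ takes
values in $\mathscr{F}(\Phi^{-1}(\mathcal{V}))$, and the morphism is
trajectory-preserving.\qed
\end{proof}

\subsection{Reachability of the lifted system}
The next statement contains \cite[Theorem 3]{Xia}.

\begin{theorem}\label{thm:main}
Let $\nu\in\{m,m+\mathrm{lip},\infty\}$, let $\mathfrak{H}=(N,\mathscr{G})$ be a
$C^\nu$-tautological control system, and let $\Phi:M\to N$ be a smooth proper
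submersion. Assume that $y_0\in\Phi(M)$, that $\Phi^{-1}(y_0)$ is connected, and
that $\Phi(M)\subseteq\mathcal{R}^{\mathrm{pwc}}_{\mathfrak{H}}(y_0)$. Then the
pullback system $\mathfrak{G}$ has a trajectory-preserving morphism
$(\Phi,\Phi^\#)$ to $\mathfrak{H}$, and
$\mathcal{R}^{\mathrm{pwc}}_{\mathfrak{G}}(x_0)=M$ for every
$x_0\in\Phi^{-1}(y_0)$.
\end{theorem}
\begin{proof}
The morphism is that of Theorem \ref{thm:morphism}. Put
$R=\mathcal{R}^{\mathrm{pwc}}_{\mathfrak{G}}(x_0)$. By concatenation, a piecewise
constant trajectory that starts in $R$ ends in $R$.

\emph{Step 1: $R$ contains $\Phi^{-1}(y_0)$.}
In a product chart, the segment from $(y_0,z)$ to $(y_0,z')$ is an integral curve
of the vertical field $(0,z'-z)$. So each slice $\{y_0\}\times B$ lies in $R$ or is
disjoint from $R$. Thus $R\cap\Phi^{-1}(y_0)$ is open and closed in the connected
fiber, and it contains $x_0$.

\emph{Step 2: $R=M$.}
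Suppose that $x\in M\setminus R$, and let $\gamma:[0,T]\to N$ be a piecewise
constant trajectory of $\mathfrak{H}$ from $y_0$ to $\Phi(x)$. Call $t\in[0,T]$
\emph{bad} if $\Phi^{-1}(\gamma(t))\not\subseteq R$. Then $T$ is bad and $0$ is
not. Let $\tau$ be the infimum of the bad times. Choose bad times $t_j\to\tau$ and
points $x_j\in\Phi^{-1}(\gamma(t_j))\setminus R$. Since $\Phi$ is proper, we may
pass to a subsequence with $x_j\to p\in\Phi^{-1}(\gamma(\tau))$.

Take a product chart $\mathcal{V}\times B$ around $p$, and take $\epsilon>0$ such
that $\gamma$ maps $I=[0,T]\cap[\tau-\epsilon,\tau+\epsilon]$ into $\mathcal{V}$.
The time $s=\min I$ is not bad, because $s=0$ or $s<\tau$. For large $j$ we have
$t_j\in I$ and $x_j=(\gamma(t_j),z_j)\in\mathcal{V}\times B$. The curve
\begin{equation}\label{eq:lift}
t\mapsto(\gamma(t),z_j),\qquad s\leq t\leq t_j,
\end{equation}
is a piecewise constant trajectory of $\mathfrak{G}$: where $\gamma$ follows a
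local section $Y$ of $\mathscr{G}$, this curve follows the lift $(Y,0)$. It starts
in $\Phi^{-1}(\gamma(s))\subseteq R$ and ends at $x_j\notin R$, a
contradiction.\qed
\end{proof}

\begin{remark}
The wording of \cite[Theorem 3]{Xia} does not limit the size of the lifted system,
so it is also met by the system of \emph{all} local $C^\nu$ vector fields on $M$.
The morphism of Theorem \ref{thm:morphism} still serves, and segments in charts
show that the reachable sets are the components of $M$. There is only one
component. Indeed, $\Phi$ is open and closed, so the image of a component $C$ is
open and closed in $N$. A trajectory joins $y_0$ to $\Phi(C)$, hence
$y_0\in\Phi(C)$ and $C$ contains the connected fiber $\Phi^{-1}(y_0)$. That system
retains nothing of $\mathfrak{H}$, which is why we work with (\ref{eq:pullback}).
\end{remark}

\begin{example}
Let $\mathfrak{H}$ be generated on $S^2$ by the fields $y\mapsto w\times y$,
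$w\in\mathbb{R}^3$, and let $\Phi:S^3\to S^2$ be the Hopf map. Any two points of
$S^2$ are joined by an integral curve of one of these fields, and the fibers are
circles. So Theorem \ref{thm:main} applies at every $y_0$. Each generator has a
zero, so the independence hypothesis of \cite[Theorem 3]{Xia} fails.
\end{example}

\subsection{Correspondence with the system of Xia}
The system built in \cite{Xia} consists of the local vertical fields and the
restrictions of one chosen lift of each generator. It is contained in the pullback
system. Our argument applies to it, for any choice of the lifts, once the curve
(\ref{eq:lift}) is replaced. Nothing in this subsection is needed for
Theorem \ref{thm:main}.

We use Peano's theorem \cite[Chapter II, Theorem 2.1]{Hartman}, with time reversed.
If $f$ is continuous and $|f|\leq c$ on
$[\alpha,\beta]\times\{z : |z-w|\leq c(\beta-\alpha)\}$, where $c>0$, then
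$z'=f(t,z)$ has a solution on $[\alpha,\beta]$ with values in this ball and with
$z(\beta)=w$.

\begin{proposition}
Under the hypotheses of Theorem \ref{thm:main}, let
$\mathfrak{G}'=(M,\mathscr{F}')$ be a $C^\nu$-tautological control system that
contains all local vertical $C^\nu$ fields. Assume that, for each open
$\mathcal{V}\subseteq N$, every $Y\in\mathscr{G}(\mathcal{V})$ has a lift in
$\mathscr{F}'(\Phi^{-1}(\mathcal{V}))$. Then
$\mathcal{R}^{\mathrm{pwc}}_{\mathfrak{G}'}(x_0)=M$ for every
$x_0\in\Phi^{-1}(y_0)$.
\end{proposition}
\begin{proof}
Follow the proof of Theorem \ref{thm:main} for $\mathfrak{G}'$, up to the choice of
$I$. Write $p=(\gamma(\tau),z_*)$, and let $D\subseteq B$ be a closed ball with
center $z_*$ and radius $2\rho>0$. Divide $I$ into finitely many compact intervals
$I_i$ on which $\gamma$ follows a local section $Y_i$ of $\mathscr{G}$. In the
chart, a lift of $Y_i$ in $\mathscr{F}'$ has the form $(Y_i(y),b_i(y,z))$. The
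functions $b_i(\gamma(t),z)$ are continuous on the compact sets $I_i\times D$, so
they have a common bound $c>0$. Decrease $\epsilon$, and with it $I$ and the $I_i$,
so that $2\epsilon c<\rho$.

Put $s=\min I$, and take $j$ with $t_j\in I$ and $x_j=(\gamma(t_j),z_j)$,
$|z_j-z_*|<\rho$. Starting from $z(t_j)=z_j$, solve $z'=b_i(\gamma(t),z)$ backwards
to time $s$, applying Peano's theorem on one interval after another. This is
possible because the radii of the balls used add up to $c(t_j-s)<\rho$, so all
these balls lie in $D$. Then $t\mapsto(\gamma(t),z(t))$ is a piecewise constant
trajectory of $\mathfrak{G}'$ from $\Phi^{-1}(\gamma(s))$ to $x_j$, and we reach
the same contradiction.\qed
\end{proof}

\end{document}
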